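# The Complexity of Sparse PCA with Overlapping Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse principal component analysis with many spikes: given $\mathbf Y=\mathbf W+\sum_{q\le r}\lambda_q x_qx_q^\top$ with Gaussian noise $\mathbf W\in\mathbb R^{n\times n}$, recover the orthonormal $k$-sparse vectors $x_q$. For disjoint supports, Choo and d'Orsi gave a polynomial-time algorithm that needs signal strength $\widetilde{\mathcal O}(k)$, regardless of $r$. They asked whether orthogonality can replace disjointness, and noted that they knew of no computational barrier.

We give such a barrier. Under the randomized Exponential Time Hypothesis, if consecutive strengths differ by at most a small constant, then recovery takes time $2^{\Omega(r)}$ *at every signal strength*. This holds even if the spikes are nearly flat, each coordinate lies in $\mathcal O(1)$ supports, and the goal is only to correlate with a small fraction of the spikes. The obstacle is computational: for equal strengths, exhaustive search estimates the same spikes at strength $\mathcal O(\sqrt{k\log n})$.

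Conversely, polylogarithmic gaps between comparable strengths restore the $\widetilde{\mathcal O}(k)$ guarantee. For strengths evenly spaced in $[\lambda,2\lambda]$, the earlier requirement $\lambda\ge\widetilde{\mathcal O}(kr)$ improves to $\widetilde{\mathcal O}(k+r)$, and the term $r$ cannot be removed.

## 1 Introduction

In the *orthogonal spikes model* we observe

$$\mathbf Y=\mathbf W+M,\qquad M=\sum_{q=1}^r\lambda_q x_qx_q^\top. \tag{OSM}$$

Here $\mathbf W\in\mathbb R^{n\times n}$ has i.i.d. $N(0,1)$ entries, the strengths satisfy $\lambda_1\ge\dots\ge\lambda_r>0$, and the spikes $x_1,\dots,x_r$ are orthonormal. Each spike is *$(k,A)$-sparse*: it has exactly $k$ nonzero entries, with magnitudes between $1/(A\sqrt k)$ and $A/\sqrt k$, for a constant $A\ge1$. We call $M$ the signal. Its *overlap* is the largest number of supports that share a coordinate. The goal is to recover the individual spikes or their supports, in any order.

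Overlap one is the matrix case of the multi-spike model of Choo and d'Orsi [Cd21]. For comparable strengths, their limited brute force algorithm recovers all supports in time $n^{\mathcal O(t)}$ when $\lambda_r\gtrsim k\sqrt{\log n/t}$, for any $1\le t\le k$. The earlier guarantees they compare with [JL09, DM16] allow overlaps, but scale with the union of the supports, which can have size $kr$. In a footnote to their Theorem 2, Choo and d'Orsi ask whether the factor $r$ can be saved for all orthogonal spikes. They expect their own method not to extend, but know no reason why every efficient method should fail.

In this work we show that the answer depends on the gaps between the strengths.

### 1.1 Related work

#### 1.1.1 Planted sparse vectors

A single spike can be estimated inefficiently at strength $\widetilde{\mathcal O}(\sqrt k)$. For $k\ll\sqrt n$, polynomial-time algorithms appear to need strength about $k$. The evidence consists of reductions from planted clique [BR13, BBH18] and low-degree lower bounds [DKWB19, Cd21]. These barriers disappear once the signal is strong enough. For several components, Kumar, Sarkar, Tian and Zhang [KSTZ26] show that deflation can destroy sparsity, which obstructs one family of algorithms.

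#### 1.1.2 Worst-case hardness

It is NP-hard to find a sparsest basis of a subspace [CP86], or an optimal sparse component of an arbitrary matrix [Mag17]. The closest recent result is due to Del Pia and Zhou [DZ26]. They prove that exactly optimizing two orthonormal sparse components with overlapping supports is NP-hard, and give an approximation scheme for fixed rank and a fixed number of components. In these problems the input is arbitrary. In (OSM) the signal has an exactly sparse and nearly flat eigenbasis, the noise is Gaussian, and a rough estimate is enough.

Worst-case assumptions have been used for statistical lower bounds before, for example by Zhang, Wainwright and Jordan for sparse regression [ZWJ14].

#### 1.1.3 Small eigengaps

Under random noise, eigenvectors can be stable at gaps far below the norm of the noise [OVW18, CWC20, Agt23]. Our algorithmic result is of this kind and uses standard tools. Its role is to show that the lower bound is nearly tight.

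### 1.2 Results

#### 1.2.1 A barrier at every signal strength

A *guess* is a subset of $[n]$ or a unit vector. Given $\epsilon>0$, a guess *finds* $x_q$ if it equals $\operatorname{supp}(x_q)$, or if it is a vector $\hat x$ with $|\langle\hat x,x_q\rangle|\ge\epsilon$. We write rETH for the randomized Exponential Time Hypothesis.

**Theorem 1 (Lower bound for overlapping spikes, informal).** *Assume rETH, and fix $A>1$ and $\epsilon>0$. There are constants $c,C>0$ such that the following holds. Let $kr\le n\le2^{cr}$, and let*

$$\lambda_q=\lambda+(r-q)\Delta,\qquad 0\le\Delta\le c,\qquad \lambda>0\text{ arbitrary}.$$

*There is a family of signals of overlap at most $C$ with these properties.*

1. *No algorithm running in time $2^{cr}$ can, on every signal in the family, output $r$ guesses that find $\epsilon r$ spikes with probability at least $2^{-cr}$.*
2. *The spikes are the only $k$-sparse orthonormal basis of their span, up to signs and order. If $\lambda\ge C(1+r\Delta)\sqrt{k\log n}$, exhaustive search estimates all of them within distance $0.01$, with high probability.*

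The formal statements are Theorems 8 and 13. There, $k$ and $r$ are multiples of suitable constants.

Theorem 1 answers the question of [Cd21] in the negative. With disjoint supports, equal strengths are allowed and $\lambda=\widetilde{\mathcal O}(k)$ suffices. With constant overlap and $r=\omega(\log n)$, no value of $\lambda$ suffices in polynomial time. The trade-off between time and signal strength also disappears: if $r=\omega(k\log n)$, even time $n^{\mathcal O(k)}$ is not enough.

The second property is essential. A projection matrix may have several sparse eigenbases, in which case recovery is impossible for a trivial reason. Our signals have only one, and it is stable under noise.

#### 1.2.2 A nearly matching algorithm

**Theorem 2 (Algorithm for separated strengths, informal).** *Suppose that $\lambda_1\lesssim\lambda_r$, that $\lambda_r\gtrsim k\sqrt{\log n}$, and that $\lambda_q-\lambda_{q+1}\gtrsim\log(2r)\sqrt{\log n}$ for all $q<r$. Then a polynomial-time algorithm recovers all supports with high probability, whatever the overlap.*

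Thus the complexity drops from exponential to polynomial as the gap grows from a constant to $\log^{3/2}n$. For evenly spaced strengths, the two results determine the dependence on $r$.

**Corollary 3 (Evenly spaced strengths).** *Fix $A>1$. Let $k$ and $r$ be fixed positive powers of $n$ with $kr\le n$, and let $\lambda_q=\lambda(2-q/r)$. There are constants $c,C>0$ such that:*

1. *If $\lambda\ge C(k+r\log r)\sqrt{\log n}$, the supports can be recovered in polynomial time.*
2. *If $Ck\sqrt{\log n}\le\lambda\le cr$, then under rETH recovering them takes time $\exp(\Omega(r/\sqrt{k\log n}))$. This holds even on signals whose supports exhaustive search recovers exactly.*

Together with the conjectured single-spike barrier for $k\ll\sqrt n$, this puts the polynomial-time threshold at $\widetilde\Theta(k+r)$. For example, take $k=n^{0.1}$ and $r=n^{0.8}$. Up to logarithms, strength $n^{0.1}$ suffices for disjoint supports, while $n^{0.8}$ is necessary and sufficient for orthogonal spikes.

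**Remark.** Our lower bound is worst-case over signals, as is the guarantee of [Cd21] whose extension it rules out. It covers every $A>1$, but not $A=1$, and we do not determine the smallest overlap at which hardness begins. It concerns matrices, the setting of the comparison that prompted the question. At tensor order three or more, a sufficiently strong orthogonal signal can be decomposed efficiently without any gap [AGHKT14].

### 1.3 Notation and outline of paper

**Notation.** Random matrices and vectors are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $y_I$ for the restriction of $y$ to the index set $I$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The sparse norm $\|B\|_{(k)}$ is the maximum of $y^\top By'$ over $k$-sparse unit vectors $y,y'$.

**Outline.** Section 2 describes the ideas and Section 3 collects the facts we cite. Section 4 proves the lower bound. Section 5 shows that the hard signals are statistically easy. Section 6 proves Theorem 2 and Corollary 3. Two longer proofs are deferred to Appendix A.

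## 2 Hiding a satisfying assignment in a sparse basis

### 2.1 Equal strengths

When all strengths equal $\lambda$, the signal is $\lambda$ times the projection onto the span of the spikes. A reduction can therefore generate $\mathbf Y$ from the span alone. We need a subspace that is easy to compute from a formula, and whose only sparse orthonormal basis encodes the satisfying assignment.

We first turn the formula into a problem on a cubic graph. Each vertex chooses a tile, and neighboring tiles must show the same color on their common edge. A vertex owns $L=\mathcal O(1)$ dimensions, and each tile corresponds to a different orthonormal basis of them.

Every edge has a plane, made of one dimension from each endpoint. A tile rotates its basis in this plane by an angle proportional to its color. The bases of two neighbors remain orthogonal to each other exactly when the angles agree. We call the rotated basis vectors *candidates*.

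We then embed the whole space isometrically so that every candidate becomes sparse and nearly flat. Each candidate receives a few coordinates of its own on which it vanishes. These coordinates are in general position, so mixing candidates loses the zeros. Some other sparse vectors do exist in the image, but they cannot be completed to a sparse orthonormal basis.

### 2.2 Distinct strengths

Distinct strengths leak information about the basis. Neighboring vertices may have strengths that differ by about $r\Delta$, and then a constant rotation angle would be visible in $\mathbf Y$. However, the construction works for arbitrarily small angles. With angles of order $c/(1+r\Delta)$, the signal lies within squared Frobenius distance $cr$ of a matrix $M_0$ that the reduction can compute.

The laws of $M+\mathbf W$ and $M_0+\mathbf W$ can be far apart in total variation. Still, a search algorithm that works for the first works for the second with probability $2^{-\mathcal O(cr)}$, and an exponential-time reduction can afford this loss. This use of a change of measure is familiar from Rényi divergence arguments in lattice cryptography [BLLSS15].

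### 2.3 Finding a small fraction of the spikes

We let each tile encode many variables. Finding a small fraction of the spikes then reveals a constant fraction of the assignment, after an inexpensive enumeration. Running a nearly optimal algorithm for uniquely satisfiable 3-SAT on the remaining variables would improve the optimal exponent, which is impossible.

## 3 Preliminaries

### 3.1 The Exponential Time Hypothesis

The hypothesis rETH states that, for some $\tau>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $\mathcal O(2^{\tau\nu})$.

Let $\tau_*\le1$ be the infimum of those $\tau$ for which a randomized $\mathcal O(2^{\tau\nu})$-time algorithm finds the solution of every uniquely satisfiable 3-CNF with probability at least $1/2$.

**Fact 4 ([CIKP08]).** *rETH implies $\tau_*>0$.*

**Fact 5 (Sparsification [IPZ01]).** *For every $\xi>0$ there is a constant $D$ such that any 3-CNF on $\nu$ variables can be written, in time $2^{\xi\nu}\operatorname{poly}(\nu)$, as a disjunction of at most $2^{\xi\nu}$ 3-CNFs on the same variables, each with at most $D\nu$ clauses.*

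### 3.2 Mutually unbiased bases

**Fact 6 ([CCKS97]).** *If $L$ is a power of $4$, then $\mathbb R^L$ has $L/2+1$ orthonormal bases, including the standard basis, such that $|\langle b,b'\rangle|=1/\sqrt L$ whenever $b$ and $b'$ come from different bases.*

### 3.3 Gaussian bounds

**Fact 7 (see [Ver18]).** *Let $t\ge1$. Each of the following holds with probability at least $1-2e^{-t}$.*

1. *A $p\times p$ standard Gaussian matrix has norm $\mathcal O(\sqrt p+\sqrt t)$.*
2. *For a fixed matrix $B$ and a standard Gaussian vector $\mathbf g$, we have $|\mathbf g^\top B\mathbf g-\operatorname{tr}B|\lesssim\|B\|_F\sqrt t+\|B\|t$.*

A union bound over $k\times k$ submatrices gives $\|\mathbf W\|_{(k)}\lesssim\sqrt{k\log n}$ with probability at least $1-1/n$.

The likelihood ratio of $M+\mathbf W$ with respect to $M_0+\mathbf W$ has second moment $\exp(\|M-M_0\|_F^2)$. By Cauchy–Schwarz, every measurable $\phi$ with values in $[0,1]$ satisfies

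$$\mathbb E\,\phi(M_0+\mathbf W)\ \ge\ \big(\mathbb E\,\phi(M+\mathbf W)\big)^2\,e^{-\|M-M_0\|_F^2}. \tag{1}$$

## 4 Computational Lower Bound

We prove a more general statement, in which only the first $w$ strengths need to be close together. Theorem 1 is the case $w=r$. Algorithms receive the entries of $\mathbf Y$ to finite precision, with the number of digits bounded by their running time.

**Theorem 8 (Lower bound).** *Assume rETH, and let $A>1$ and $0<\epsilon<1$. There are $c>0$ and positive integers $k_0,r_0$ with the following property. Call a tuple $(n,k,r,w,\lambda_1,\dots,\lambda_r)$ admissible if*

$$k_0\mid k,\quad r_0\mid r,\quad r_0\mid w,\quad w\le r,\quad kr\le n,\quad \lambda_q-\lambda_{q+1}\le c\ \text{ for all }q<w.$$

*Every admissible tuple has a finite family $\mathcal H$ of signals of (OSM) such that:*

**(a)** *Every signal has overlap at most $r_0$. Its first $w$ spikes are supported inside a set $I_0$ that depends only on $k$ and $w$, and its other spikes are supported outside $I_0$.*

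**(b)** *Take a sequence of admissible tuples, one for each large multiple $w$ of $r_0$, with $n\le2^{cw}$ and rational strengths, computable from $w$ in time $2^{cw}$. No randomized algorithm with running time $2^{cw}$ achieves the following for all large $w$ and all $M\in\mathcal H$: with probability at least $2^{-cw}$, it outputs at most $w$ guesses that find at least $\epsilon w$ of $x_1,\dots,x_w$.*

The construction uses two constants, chosen in Section 4.4: an integer $S\ge8$, and a power of four $L\ge\max\{2S+2,1024\}$. Put $\alpha=1/\sqrt L$. By Fact 6, fix bases $\mathcal B_0,\mathcal B_1,\dots,\mathcal B_S$ of $\mathbb R^L$ that are unbiased to each other and to the standard basis. All entries of their vectors are $\pm\alpha$.

### 4.1 From tilings to orthonormal bases

**Definition 9.** A *tiling instance* is a loopless 3-regular multigraph together with a color $\chi(v,s,e)\in[S]$ for every vertex $v$, *tile* $s\in[S]$ and edge $e$ at $v$. A *solution* is a choice $\sigma$ of one tile per vertex such that $\chi(v,\sigma(v),e)=\chi(v',\sigma(v'),e)$ for every edge $e=vv'$.

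Consider an instance with $r/L$ vertices. Write $\mathbb R^r=\bigoplus_v\mathbb R^L$, and let $\iota_v$ be the inclusion of the block of $v$. The first three coordinates of a block are its *ports*, one for each edge at $v$. The other $L-3$ coordinates form its *core*. We write $b^\circ$ for the core part of $b\in\mathbb R^L$, and $z_v^\circ$ for the core part of $z\in\mathbb R^r$ at $v$.

The two ports of an edge $e$ span a plane. Fix an orientation of this plane, and let $\rho_e(\theta)$ rotate it by $\theta$ while fixing its orthogonal complement. The planes of distinct edges are orthogonal, so these rotations commute.

Let $0<\eta\le\alpha/(100S)$. For $s\in[S]$ and $b\in\mathcal B_s$, define the *candidate at $v$*

$$u_{v,b}=\Big(\prod_{e\ni v}\rho_e\big(\eta\,\chi(v,s,e)\big)\Big)\iota_vb .$$

A choice of tiles $\sigma$ *selects* the $r$ candidates $u_{v,b}$ with $b\in\mathcal B_{\sigma(v)}$.

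**Lemma 10.**

1. *We have $\|u_{v,b}-\iota_vb\|\le S\eta$. Distinct candidates $u,u'$ satisfy $|\langle u,u'\rangle|\le2\alpha$.*
2. *If $\sigma$ is a solution, it selects an orthonormal basis of $\mathbb R^r$.*
3. *If $\sigma$ is not a solution, it selects two distinct candidates with $|\langle u,u'\rangle|\ge\eta/(2L)$.*

*Proof.* All angles are at most $S\eta$, which gives the first bound. Hence $|\langle u,u'\rangle|\le\alpha+2S\eta\le2\alpha$.

If $\sigma$ is a solution, let $\chi_e$ be the common color on $e$ and put

$$U=\prod_e\rho_e(\eta\chi_e). \tag{2}$$

The selected candidates are the vectors $U\iota_vb$, and $U$ is orthogonal.

Otherwise, suppose the colors disagree on an edge between $v$ and $v'$. Consider the sum of the $L^2$ squared inner products between the candidates selected at $v$ and those selected at $v'$. It is unchanged if we replace both bases by the standard basis and keep the rotations. Then only the two ports of a common edge contribute, so the sum equals

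$$\sum_{e=vv'}\sin^2\!\big(\eta\chi(v,\sigma(v),e)-\eta\chi(v',\sigma(v'),e)\big)\ \ge\ \sin^2\eta\ \ge\ \eta^2/4.\qquad\square$$

### 4.2 Making the candidates sparse

Put $d=2L-4$. For an edge $e=vv'$, let $z_{v,e}$ and $z_{v',e}$ be the entries of $z$ at its ports, and define

$$\Pi_ez=\big(z_v^\circ/\sqrt3,\ z_{v,e},\ z_{v',e},\ z_{v'}^\circ/\sqrt3\big)\in\mathbb R^d .$$

Since the graph is 3-regular, $\sum_e\|\Pi_ez\|^2=\|z\|^2$. For a candidate $u$ at $v$, we have $\|\Pi_eu\|^2=1/3$ if $e\ni v$, and $\Pi_eu=0$ otherwise.

**Lemma 11 (Edge gadget).** *There are an integer $m\ge2d$ and constants $\gamma>0$ and $0<\eta_0\le\alpha/(100S)$, depending only on $S$ and $L$, such that the following holds for all $\eta\le\eta_0$. For every edge $e$ there are a matrix $F_e\in\mathbb R^{m\times d}$ with orthonormal columns, and disjoint $d$-element sets $Z_u\subseteq[m]$, one for each candidate $u$ at an endpoint of $e$, such that:*

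1. *The vector $F_e\Pi_eu$ vanishes on $Z_u$. Its other entries have magnitudes between $(1-10\alpha)/\sqrt{3m}$ and $(1+10\alpha)/\sqrt{3m}$.*
2. *Let $y\in\mathbb R^d$ and let $Z\subseteq[m]$ have $d$ elements. If $Z=Z_u$, then $\|(F_ey)_Z\|\ge\gamma\operatorname{dist}(y,\mathbb R\,\Pi_eu)$. If $Z$ is none of the $Z_u$, then $\|(F_ey)_Z\|\ge\gamma\|y\|$.*

*Given the instance and a rational $\eta$, the matrix $F_e$ can be computed in time polynomial in the input length and the number of digits required.*

The proof is in Appendix A.1.

Set $k_0=3(m-d)$ and write $k=k_0\ell$. Give each edge its own *territory* of $m\ell$ coordinates of $\mathbb R^n$, divided into $m$ *cells* of size $\ell$. Since $m\ge2d$, a territory has at most $k$ coordinates. There are $3r/(2L)$ edges, so the territories fit when $n\ge kr$.

Define $E:\mathbb R^r\to\mathbb R^n$ by letting $Ez$ equal $(F_e\Pi_ez)_i/\sqrt\ell$ throughout cell $i$ of edge $e$, and zero outside the territories. Then $E$ is an isometry.

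For a candidate $u$, the unit vector $Eu$ has exactly $3(m-d)\ell=k$ nonzero entries. Their magnitudes are within a factor $(1+10\alpha)/(1-10\alpha)$ of each other. So $Eu$ is $(k,A)$-sparse provided that

$$\frac{1+10\alpha}{1-10\alpha}\le A. \tag{3}$$

Distinct candidates have distinct supports, since they either share no territory or vanish on different cells of a shared one.

### 4.3 The hard signals

Set $r_0=2L$ and require $c\le\min\{\eta_0,1/(4L^2)\}$. For an admissible tuple, put

$$\eta=\frac{c}{1+\lambda_1-\lambda_w}. \tag{4}$$

A *trivial pair* consists of two vertices joined by three edges. Tile $1$ shows color $1$ on all edges. Every other tile shows color $2$ at the first vertex and color $3$ at the second. The only solution uses tile $1$ at both vertices.

Take a tiling instance on the vertices $1,\dots,w/L$ with exactly one solution, and append $(r-w)/(2L)$ trivial pairs. Allocate the territories consecutively, with those of the trivial pairs last. The spikes are the vectors $Eu$, where $u$ is selected by the solution. The spikes at vertex $v$ receive the strengths $\lambda_{(v-1)L+1},\dots,\lambda_{vL}$ in a fixed order.

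Let $\mathcal H$ be the set of all signals obtained in this way. They belong to (OSM) by Lemma 10 and (3). A territory meets only the $2L$ spikes at the endpoints of its edge, and part (a) of Theorem 8 follows.

Let $\Lambda\in\mathbb R^{r\times r}$ be the diagonal matrix that equals $\lambda_{vL}I_L$ on the block of each $v\le w/L$ and is zero elsewhere. Define

$$M_0=E\Lambda E^\top+\sum_{q>w}\lambda_qx_qx_q^\top .$$

This matrix is defined for any tiling instance on $w/L$ vertices, and it can be computed without solving the instance.

**Lemma 12.** *Every $M\in\mathcal H$ and the matrix $M_0$ of its instance satisfy $\|M-M_0\|_F^2\le cw$.*

*Proof.* Replace the strengths at each vertex $v\le w/L$ by $\lambda_{vL}$. This moves $M$ by at most $Lc\sqrt w$ in Frobenius norm. The result differs from $M_0$ by $E(U\Lambda U^\top-\Lambda)E^\top$, with $U$ as in (2).

The matrix $U\Lambda U^\top-\Lambda$ has one $2\times2$ block for each of the $3w/(2L)$ edges outside the trivial pairs, and is zero elsewhere. The block of $e=vv'$ has squared Frobenius norm

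$$2(\lambda_{vL}-\lambda_{v'L})^2\sin^2(\eta\chi_e)\le2S^2c^2$$

by (4). Hence $\|M-M_0\|_F\le(L+S)c\sqrt w\le2Lc\sqrt w$, and $4L^2c\le1$. $\square$

### 4.4 Proof of Theorem 8(b)

**Constants.** Put

$$\beta=\epsilon^4/32,\qquad\xi=\beta\tau_*/5,\qquad h=\lceil1/\xi\rceil,\qquad S=2^h .$$

Take $L$ large enough that (3) holds and $\alpha\le\epsilon^2/16$. Let $D$ be given by Fact 5, and let $R\ge2Dh/\beta$ be a positive even integer. The rational constant $c$ is chosen last.

Suppose that an algorithm as in (b) exists. We use it to solve uniquely satisfiable 3-CNFs on $\nu$ variables with an exponent below $\tau_*$. By adding fewer than $h$ forced variables, we may assume $h\mid\nu$.

Apply Fact 5. At least one of the resulting formulas has the original solution as its only solution. We run the following procedure on each formula, with time limits, and check every assignment produced. It suffices to analyze the run on a uniquely satisfiable one. By repeating literals, we may assume that each clause has exactly three.

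**The tiling instance.** Split the variables into $g=\nu/h$ groups of size $h$. Identify the tiles with the assignments to a group.

- For each group, form a cycle consisting of $R$ *reporters* and one vertex for each occurrence of a variable of the group. On cycle edges, tile $s$ shows color $s$.
- Pair up the reporters of each group by their third edges. All tiles show color $1$ on these edges.
- Join each occurrence vertex to a vertex for its clause. On this edge, the occurrence vertex shows $1$ plus the value that its tile gives to the variable.
- A clause vertex has one tile for each of the seven triples of values that satisfy the clause. Such a tile shows $1$ plus the corresponding value on each edge. All other tiles show color $3$.

In a solution, each cycle uses a single tile and each clause is satisfied. So solutions correspond bijectively to satisfying assignments.

The number $N$ of vertices is even, and $Rg\le N\le Rg+4D\nu$. At most $4D\nu\le2\beta N$ vertices are not reporters. Put $w=LN=\Theta(\nu)$ and take the admissible tuple for this $w$. Let $M\in\mathcal H$ be the signal of the instance.

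**Running the algorithm.** Run the algorithm on $M_0+\mathbf W$. By (1) and Lemma 12, its output finds $\epsilon w$ of the first $w$ spikes of $M$ with probability at least $2^{-2cw}e^{-cw}\ge2^{-4cw}$.

The finite-precision input can be sampled within total variation $2^{-4cw-1}$ in time polynomial in $w$ and $2^{cw}$. So a simulated run succeeds with probability at least $2^{-4cw-1}$. Condition on a successful run.

**Decoding.** Mark a candidate $u$ at a vertex $v\le N$ if some guess finds $Eu$. Inner products are computed approximately, so that correlation at least $\epsilon$ always produces a mark and correlation below $\epsilon/2$ never does.

A set marks at most one candidate. Suppose a unit vector marks $p$ candidates. By Lemma 10, their Gram matrix has norm at most $1+2\alpha p$. Hence $p\epsilon^2/4\le1+2\alpha p$, which gives $p\le8/\epsilon^2$.

Let $p_v$ be the number of marked candidates at $v$. Let $t_v\le L$ be the number of these that the solution selects. Then $\sum_vp_v\le8w/\epsilon^2$ and $\sum_vt_v\ge\epsilon w$.

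At each vertex, choose a uniformly random marked candidate and propose its tile. If there is no marked candidate, propose any tile. By Cauchy–Schwarz, the expected number of correct proposals is at least

$$\sum_{v:\,p_v>0}\frac{t_v}{p_v}\ \ge\ \frac1L\sum_{v:\,p_v>0}\frac{t_v^2}{p_v}\ \ge\ \frac{(\sum_vt_v)^2}{L\sum_vp_v}\ \ge\ \frac{\epsilon^4N}{8}=4\beta N .$$

In expectation, at least $2\beta N\ge2\beta Rg$ reporters are therefore correct. Let each group adopt the proposal of a uniformly random one of its reporters. The expected fraction of correct groups is at least $2\beta$. So with probability at least $\beta$, at least $\beta g$ groups are correct.

Enumerate all sets of $\lceil\beta g\rceil$ groups. There are at most $2^g\le2^{\xi\nu}$ of them. For each set, substitute the proposed values and run an algorithm of exponent $\tau_*+\xi$ on the remaining formula. When the set consists of correct groups, this formula is uniquely satisfiable and has at most $(1-\beta)\nu$ variables, so its solution is found with probability at least $1/2$.

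**Running time.** Repeating the procedure $\mathcal O(2^{4cw}/\beta)$ times gives success probability at least $1/2$. For large $w$, sampling the input, running the algorithm and marking take time $2^{Kcw}$ per repetition, with $K$ independent of $c$.

The ratio $w/\nu$ is bounded independently of $c$. So we may choose $c$ with $(K+4)cw\le\xi\nu$. Up to polynomial factors, the total time over all sparsified formulas is at most

$$2^{\xi\nu}\cdot2^{\xi\nu}\cdot2^{\xi\nu}\cdot2^{(\tau_*+\xi)(1-\beta)\nu}\ \le\ 2^{(\tau_*-\beta\tau_*+4\xi)\nu}=2^{(\tau_*-\xi)\nu}.$$

Since $\xi>0$ by Fact 4, this contradicts the definition of $\tau_*$. $\square$

## 5 Information-theoretic Recovery

By *exhaustive search* we mean the estimator that minimizes

$$\Big\|\mathbf Y-\sum_{q=1}^r\lambda_qy_qy_q^\top\Big\|_{(k)}$$

over all orthonormal $k$-sparse vectors $y_1,\dots,y_r$. It uses $k$ and the strengths, which the algorithms in Theorem 8 may also use. It uses neither flatness nor any knowledge of the construction.

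**Theorem 13 (The hard signals are identifiable).** *There is a constant $C=C(A,\epsilon)$ such that the following holds for every admissible tuple and every $M\in\mathcal H$. Up to signs and order, the spikes are the only $k$-sparse orthonormal basis of their span. If*

$$\lambda_r\ge C(1+\lambda_1-\lambda_w)\sqrt{k\log n},$$

*then with probability at least $1-1/n$, exhaustive search returns all spikes, up to signs and order, each within distance $C\sqrt{k\log n}/\lambda_r$. If also $\lambda_r>CAk\sqrt{\log n}$, it returns their supports exactly.*

The theorem follows from a deterministic lemma, proved in Appendix A.2.

**Lemma 14 (Rigidity).** *There is a constant $C_1$, depending only on $S$ and $L$, with the following property. Let $M\in\mathcal H$ and $0\le\delta\le\eta/C_1$. Let $y_1,\dots,y_r$ be orthonormal and $k$-sparse. Suppose that for each $q$ there is $z_q\in\mathbb R^r$ with*

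$$\|(y_q-Ez_q)_I\|\le\delta\quad\text{whenever }|I|\le k. \tag{5}$$

*Then, after reordering and changing signs, $\|y_q-x_q\|\le C_1\delta$ for every $q$.*

*Proof of Theorem 13.* The span of the spikes is the range of $E$. So the first claim is Lemma 14 with $\delta=0$.

Let $\widehat M=\sum_q\lambda_qy_qy_q^\top$ be the minimizer. Since $M$ is feasible, $\|\widehat M-M\|_{(k)}\le2\|\mathbf W\|_{(k)}$. The vector $My_q/\lambda_q$ lies in the range of $E$, and

$$y_q-My_q/\lambda_q=(\widehat M-M)y_q/\lambda_q .$$

Hence (5) holds with $\delta=2\|\mathbf W\|_{(k)}/\lambda_r$. With probability at least $1-1/n$, this is $\mathcal O(\sqrt{k\log n}/\lambda_r)$. By (4), it is at most $\eta/C_1$ when $C$ is large, and Lemma 14 gives the error bound.

Finally, a $k$-sparse vector at distance less than $1/(A\sqrt k)$ from $x_q$ is nonzero on all of $\operatorname{supp}(x_q)$, so it has the same support. $\square$

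## 6 Recovery Algorithm for Separated Strengths

The algorithm is diagonal thresholding [JL09], followed by rounding each eigenvector.

> **Algorithm 1.** Input: $\mathbf Y$, $k$ and $r$.
>
> 1. Let $I=\{i:\mathbf Y_{ii}>4\sqrt{\log n}\}$.
> 2. Compute orthonormal eigenvectors for the $r$ largest eigenvalues of the $I\times I$ submatrix of $(\mathbf Y+\mathbf Y^\top)/2$.
> 3. For each eigenvector, return the positions of its $k$ entries of largest magnitude.

**Theorem 15.** *For every $A\ge1$ there is a constant $C$ such that Algorithm 1 returns the supports of all spikes with probability at least $1-1/n$, provided that*

$$\lambda_r\ge C\big(k\sqrt{\log n}+\sqrt{kr}\big)\quad\text{and}\quad\lambda_q-\lambda_{q+1}\ge\Delta:=C\log(2r)\sqrt{\log n}\ \text{ for all }q<r.$$

*Proof.* Implicit constants in this proof are absolute. They are chosen so that the failure probabilities sum to at most $1/n$.

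Let $I_*$ be the union of the supports, so $|I_*|\le kr$. We have $M_{ii}\ge\lambda_r/(A^2k)>8\sqrt{\log n}$ on $I_*$, and $M_{ii}=0$ elsewhere. By Gaussian tail bounds, $I=I_*$. It thus suffices to analyze the submatrix on the fixed set $I_*$.

Complete $X=[x_1\cdots x_r]$ to an orthogonal matrix $[X\ X_\perp]$ on these coordinates. In this basis, the submatrix is

$$\begin{pmatrix}\operatorname{diag}(\lambda_1,\dots,\lambda_r)&0\\0&0\end{pmatrix}+\mathbf G,\qquad\mathbf G=\begin{pmatrix}\mathbf G_1&\mathbf G_2^\top\\\mathbf G_2&\mathbf G_3\end{pmatrix}.$$

By rotational invariance the three blocks are independent. The entries of $\mathbf G_1$ are centered Gaussians of variance at most one, and the columns $\mathbf g_1,\dots,\mathbf g_r$ of $\mathbf G_2$ have i.i.d. $N(0,1/2)$ entries.

Fact 7 gives $\|\mathbf G\|\lesssim\lambda_r/C$, so $\|\mathbf G\|\le\lambda_r/4$. By Weyl's inequality, the top $r$ eigenvalues are at least $3\lambda_r/4$. For $\mu\ge3\lambda_r/4$, put

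$$\boldsymbol\Gamma(\mu)=(\mu I-\mathbf G_3)^{-1}=\sum_{j\ge0}\mu^{-j-1}\mathbf G_3^j .$$

Condition on $\mathbf G_3$ and let $t_j=j+\log n$. Fact 7, Gaussian tail bounds and a union bound give, for all $j,q,q'$ and $i$,

$$\Big|\mathbf g_q^\top\mathbf G_3^j\mathbf g_{q'}-\tfrac12 1_{q=q'}\operatorname{tr}\mathbf G_3^j\Big|\lesssim\|\mathbf G_3\|^j\big(\sqrt{kr\,t_j}+t_j\big),\qquad\big|(X_\perp\mathbf G_3^j\mathbf g_q)_i\big|\lesssim\|\mathbf G_3\|^j\sqrt{t_j}.$$

Sum these bounds, using $\|\mathbf G_3\|/\mu\le1/3$. Simultaneously for all $\mu\ge3\lambda_r/4$, the matrix

$$\mathbf H(\mu)=\mathbf G_1+\mathbf G_2^\top\boldsymbol\Gamma(\mu)\mathbf G_2-\tfrac12\operatorname{tr}\boldsymbol\Gamma(\mu)\,I$$

has entries $\mathcal O(\sqrt{\log n})$, and $X_\perp\boldsymbol\Gamma(\mu)\mathbf G_2$ has entries $\mathcal O(\sqrt{\log n}/\lambda_r)$.

Let $\hat x=Xa+X_\perp a'$ be one of the top $r$ eigenvectors, with eigenvalue $\mu$. Put $\zeta=\mu-\frac12\operatorname{tr}\boldsymbol\Gamma(\mu)$. The eigenvalue equation gives

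$$a'=\boldsymbol\Gamma(\mu)\mathbf G_2a,\qquad(\zeta-\lambda_{q'})a_{q'}=(\mathbf H(\mu)a)_{q'}\ \text{ for all }q' .$$

In particular, $a\ne0$. Let $\lambda_q$ be a strength closest to $\zeta$. Then $|\zeta-\lambda_{q'}|\ge\Delta|q-q'|/2$ for all $q'$, so

$$\sum_{q'\ne q}|a_{q'}|\ \lesssim\ \|a\|_1\frac{\log(2r)\sqrt{\log n}}{\Delta}=\frac{\|a\|_1}{C}.$$

For large $C$ we can rescale $\hat x$ so that $a_q=1$, and then $\|a\|_1\le2$. It follows that

$$\|\hat x-x_q\|_\infty\lesssim\frac{A}{C\sqrt k}+\frac1{Ck},\qquad\|\hat x-x_q\|\lesssim\frac1C+\frac{\|\mathbf G\|}{\lambda_r}\lesssim\frac1C .$$

For large $C$, the first bound is below $1/(3A\sqrt k)$, so the $k$ largest entries of $\hat x$ lie on $\operatorname{supp}(x_q)$. By the second bound, orthogonal eigenvectors give different indices $q$. Hence all $r$ supports are returned. $\square$

*Proof of Theorem 2.* The gap condition gives $\lambda_1\ge\lambda_r+(r-1)\Delta$. If $\lambda_1/\lambda_r$ is bounded and the constants in the hypotheses are large enough, then $\lambda_r$ exceeds a large multiple of $k+r\ge2\sqrt{kr}$. So Theorem 15 applies. $\square$

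*Proof of Corollary 3.* The gaps equal $\lambda/r$ and $\lambda_r=\lambda$, so part 1 follows from Theorem 15.

For part 2 we use the conventions of Theorem 8: $k$ and $r$ are rounded to multiples of $k_0$ and $r_0$, and the parameters are efficiently computable. Fix $\epsilon=1/2$, and let $C'$ be the constant of Theorem 13. For each large multiple $w$ of $r_0$, choose $n$ so that

$$w\le\frac{r}{2C'\sqrt{k\log n}}\le2w .$$

Since $r\ge k$ in this range, $n$ is polynomial in $w$. The tuple is admissible because $\lambda/r\le c$. Also $\lambda_1-\lambda_w\le\lambda w/r$, so Theorem 13 gives exact recovery by exhaustive search.

An algorithm that recovers all supports yields $w$ guesses that find $x_1,\dots,x_w$: keep the sets contained in $I_0$. By Theorem 8, it cannot run in time $2^{cw}$. $\square$

## A Deferred proofs and details

### A.1 Proof of Lemma 11

We build the gadget for $\eta=0$ and then perturb it. Let $a_1,\dots,a_J$, with $J=2SL$, be the unit vectors $\sqrt3\,\Pi_eu$, where $u$ ranges over the candidates at the endpoints of $e$. Let $\bar a_j$ be their values at $\eta=0$. By Lemma 10, $\|a_j-\bar a_j\|\le\sqrt3S\eta$.

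**A nearly flat frame.** If $e$ uses port $i$ of its first endpoint, the vectors $\bar a_j$ of that endpoint have the form $(b^\circ,\sqrt3b_i,0,0)$. The vectors of the other endpoint have the mirrored form and are orthogonal to these. Hence

$$|\langle\bar a_j,\bar a_{j'}\rangle|\le\alpha+6\alpha^2\le2\alpha\qquad(j\ne j').$$

Let $\mathcal F$ be the list of the $16L$ vectors

$$\big(\pm\sqrt L\,b^\circ,\ \pm1,\ \pm1,\ \pm\sqrt L\,b^\circ\big),\qquad b\in\mathcal B_0,$$

with all choices of the four signs. The average of $ff^\top$ over $\mathcal F$ is $I_d$. Since $\mathcal B_0$ is unbiased to the other bases,

$$\big||\langle f,\bar a_j\rangle|-1\big|\le3\alpha+\sqrt3\alpha<5\alpha\qquad(f\in\mathcal F,\ j\in[J]).$$

**Test rows.** Fix $f\in\mathcal F$ and put $f_j=f-\langle f,\bar a_j\rangle\bar a_j$. Then $f_j\perp\bar a_j$, and $\big||\langle f_j,\bar a_{j'}\rangle|-1\big|<8\alpha$ for $j'\ne j$.

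For each $j$, we choose a group of $d$ *test vectors* in $\bar a_j^\perp$, close enough to $f_j$ to satisfy the same strict inequalities. We require that every set of at most $d$ test vectors, other than a whole group, be linearly independent. In particular, group $j$ then spans $\bar a_j^\perp$.

To see that this is possible, consider one such set and ignore the closeness requirement. If it has fewer than $d$ elements, we can pick independent vectors greedily, since each hyperplane has dimension $d-1$.

If it has $d$ elements, order it so that its first and last elements come from different groups $j$ and $j'$. Pick the first in $\bar a_j^\perp\setminus\bar a_{j'}^\perp$, and continue greedily. The first $d-1$ vectors span a hyperplane different from $\bar a_{j'}^\perp$, so the last can be picked outside their span.

Each of the finitely many independence requirements therefore fails only on a proper algebraic subset of the product of the hyperplanes. So all of them can be met arbitrarily close to the $f_j$. Fix such a choice.

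**Completing to an isometry.** Let $m'$ be a large multiple of $16L$, and put $m=m'+Jd$. Let $T$ be the matrix whose rows are the test vectors divided by $\sqrt m$. For $Q\in\mathbb R^{m'\times d}$ with orthonormal columns, define

$$F(T,Q)=\begin{pmatrix}T\\Q\Sigma\end{pmatrix},\qquad\Sigma=(I-T^\top T)^{1/2}.$$

For large $m'$ the matrix $\Sigma$ is positive definite, and $F(T,Q)$ has orthonormal columns. Let $Z_j$ index the rows of group $j$.

Let $Q_0$ have each $f/\sqrt{m'}$, for $f\in\mathcal F$, as a row equally often. Its columns are orthonormal. As $m'\to\infty$, we have $\Sigma\to I$ and $m'/m\to1$. So we can fix $m'>d$ such that, for every $j$, all entries of $\sqrt m\,F(T,Q_0)\bar a_j$ outside $Z_j$ have magnitude in $(1-9\alpha,1+9\alpha)$. This remains true for $Q$ near $Q_0$.

Consider a set $Z$ of $d$ rows, of which $i<d$ are test rows. The minor of $F(T,Q)$ on $Z$ is a polynomial in $Q$. It does not vanish identically on the matrices with orthonormal columns. Indeed, take the $d-i$ relevant rows of $Q$ to be orthonormal and orthogonal to the $i$ relevant rows of $T\Sigma^{-1}$, which are independent. Complete them to an orthonormal basis using $i$ other rows of $Q$, and set the rest to zero.

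Since $m'>d$, the matrices with orthonormal columns form a connected real-analytic manifold. Each such minor therefore vanishes only on a nowhere dense set. Fix $Q$ near $Q_0$ for which none vanishes.

Every $d\times d$ submatrix of $F(T,Q)$ is now invertible, except those indexed by the $Z_j$. The submatrix on $Z_j$ has kernel $\mathbb R\bar a_j$.

**Perturbation.** Replace each row $t$ of group $j$ in $T$ by $t-\langle t,a_j\rangle a_j$, and call the result $T'$. Put $F_e=F(T',Q)$. Its columns are orthonormal, and $F_ea_j$ vanishes on $Z_j$.

The matrix $F_e$ depends continuously on $(a_j)$ and equals $F(T,Q)$ at $(\bar a_j)$. So on a fixed neighborhood of $(\bar a_j)$, the bounds in part 1 hold. On such a neighborhood, some $\gamma>0$ also bounds from below the second smallest singular value of each submatrix on a $Z_j$, and the smallest singular value of every other $d\times d$ submatrix. This gives part 2.

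The vectors $\bar a_j$ depend only on the two port numbers of $e$. There are nine cases, so $m$, $\gamma$ and $\eta_0$ can be chosen uniformly.

Finally, the requirements on $T$ and $Q$ are semialgebraic with algebraic coefficients. By the Tarski–Seidenberg theorem, they can be met with algebraic entries. These finitely many numbers are built into the reduction. Computing $F_e$ then takes a constant number of sines, cosines and arithmetic operations, and one square root of a well-conditioned matrix of constant size. $\square$

### A.2 Proof of Lemma 14

Implicit constants depend only on $S$ and $L$, and in particular not on $\eta$. By taking $C_1$ large, we may assume that $\delta$ and $\delta/\eta$ are as small as we need.

**Step 1: a single sparse vector.** Let $y$ be a $k$-sparse unit vector, and let $z$ satisfy (5) for $y$. We claim that one of the following holds.

- *Candidate type:* $y$ is within $\mathcal O(\delta)$ of $\pm Eu$ for a candidate $u$.
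- *Port type:* $y$ is within $\mathcal O(\delta)$ of $Ez'$ for some $z'$ supported on at most six ports.

Call a cell *full* if $y$ is nonzero on more than $k_0\ell/(k_0+1)$ of its coordinates. At most $k_0$ cells are full. If cell $i$ of edge $e$ is not full, then $y$ vanishes on at least $\ell/(k_0+1)$ of its coordinates, so (5) gives

$$|(F_e\Pi_ez)_i|\le\sqrt{k_0+1}\,\delta. \tag{6}$$

Call an edge *heavy* if at least $m-d$ of its cells are full, and *light* otherwise. Since $k_0=3(m-d)$, at most three edges are heavy.

A light edge has at least $d+1$ cells that are not full. Some $d$ of them form a set different from every $Z_u$, because the $Z_u$ are disjoint. By (6) and Lemma 11,

$$\|\Pi_ez\|=\mathcal O(\delta)\qquad\text{for every light edge }e. \tag{7}$$

Every entry of $Ez$ outside the heavy territories is therefore $\mathcal O(\delta/\sqrt k)$. Since $y$ is $k$-sparse, (5) shows that the part of $y$ outside the heavy territories has norm $\mathcal O(\delta)$. On each heavy territory, $y$ and $Ez$ differ by at most $\delta$. We obtain:

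$(\ast)$ If $\Pi_ez'=0$ for all light $e$, and $\|\Pi_e(z-z')\|=\mathcal O(\delta)$ for all heavy $e$, then $\|y-Ez'\|=\mathcal O(\delta)$.

Suppose first that every vertex has a light edge. By (7), every core of $z$ has norm $\mathcal O(\delta)$. Apply $(\ast)$ to the projection $z'$ of $z$ onto the planes of the heavy edges. This shows that $y$ has port type.

Otherwise, there are three heavy edges $e_1,e_2,e_3$, and each has exactly $d$ cells that are not full. By (6) and Lemma 11, for each $i$ there are a candidate $u_i$ at an endpoint of $e_i$ and a scalar $t_i$, possibly zero, with

$$\|\Pi_{e_i}(z-t_iu_i)\|=\mathcal O(\delta).$$

As $\|y\|=1$, we have $\sum_it_i^2/3\ge1-\mathcal O(\delta)$, so we may assume $|t_1|\ge1/2$. Write $u_1=u_{v,b}$. Then $z_v^\circ$ is within $\mathcal O(\delta)$ of $t_1b^\circ$, and so has norm at least $1/3$. By (7), all edges at $v$ are heavy. They are therefore $e_1,e_2,e_3$.

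Comparing the core of $v$ across these edges gives

$$\|t_i(u_i)_v^\circ-t_1b^\circ\|=\mathcal O(\delta)\qquad(i=2,3).$$

Candidates at other vertices have zero core at $v$. The cores of distinct candidates at $v$ have squared norm $1-3/L$ and inner products of magnitude at most $2\alpha$. Hence $u_i=u_1$ and $t_i=t_1+\mathcal O(\delta)$.

Apply $(\ast)$ with $z'=t_1u_1$. Since $\|y\|=1$, we get $|t_1|=1+\mathcal O(\delta)$, so $y$ has candidate type.

**Step 2: no vector has port type.** Assign a type to each $y_q$ by Step 1. Let $n_v$ count those of candidate type at $v$, and let $P$ count those of port type.

If two of the $y_q$ are close to $\pm Eu_{v,b}$ and $\pm Eu_{v,b'}$, their orthogonality gives

$$|\langle b,b'\rangle|\le2S\eta+\mathcal O(\delta)<\alpha .$$

So $b$ and $b'$ are distinct vectors of the same basis. In particular, $n_v\le L$. Since there are $r$ vectors and $r/L$ vertices, $P=\sum_v(L-n_v)$.

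Let $\pi\in\mathbb R^r$ be the coordinate vector of a port of $v$. Each vector of candidate type at $v$ satisfies $|\langle y_q,E\pi\rangle|\ge\alpha-S\eta-\mathcal O(\delta)$. By Bessel's inequality,

$$\sum_{q\text{ of port type}}\langle y_q,E\pi\rangle^2\ \le\ \frac{L-n_v}{L}+2\sqrt L\,S\eta+\mathcal O(\delta).$$

Sum this over the at most $6P$ ports used by the vectors of port type. Each of these vectors contributes at least $1-\mathcal O(\delta)$ to the left side. Every vertex has three ports, and $\sqrt L\,S\eta\le1/100$. Therefore

$$(1-\mathcal O(\delta))\,P\ \le\ \Big(\frac3L+\frac{12}{100}+\mathcal O(\delta)\Big)P ,$$

which forces $P=0$.

**Step 3: the tiles form the solution.** Now $n_v=L$ for every $v$. So, up to signs and errors $\mathcal O(\delta)$, the $y_q$ are the images of the candidates selected by some choice of tiles $\sigma'$.

These candidates have pairwise inner products of magnitude $\mathcal O(\delta)$, which is less than $\eta/(2L)$ when $C_1$ is large. By Lemma 10, $\sigma'$ is a solution. The solution is unique, so the images of the selected candidates are the spikes. $\square$
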